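\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\HF}{\mathcal{HF}}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\D}{\,\mathrm d}

\title{Hilbert-Valued Data Remove the Parameter Dimension\\ From the Exponent When Learning Elliptic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Neural Networks (DNNs) can learn a holomorphic, Hilbert-valued function of $d$ variables from $m$ random samples with error $\exp(-cm^{1/(2d)})$, up to logarithms. This is the rate of polynomial methods, and it is the same as for scalar-valued functions. We show that for parametric elliptic Partial Differential Equations (PDEs), the motivating application, Hilbert-valued samples are far more informative than scalar ones. Suppose that the $d$ parameters enter the equation through $q$ H\"older continuous fields; typically $q=1$. The fields, the constitutive law and the source term are all unknown, and the last two need only be measurable in space. We give a training procedure that attains the error $\exp(-cm^{1/q})$ from $m$ uniformly random snapshots, for every $d$. Adversarial noise of size $\eta$ adds $\eta^\theta$, for any prescribed $\theta<1$. For exact data the sample complexity is quasi-polynomial in $d$. We then prove that the exponent $1/q$ is optimal, that $\theta=1$ is impossible in general and that the H\"older condition cannot be dropped. In contrast, the spatial mean of the solution cannot be learned from its own samples with error below $\exp(-Cm^{1/d}\log m)$. The same barrier holds for every approximation with values in an $m$-dimensional space, including best $m$-term polynomials and optimal reduced bases.
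\end{abstract}

\section{Introduction}

DNNs are now widely used as surrogates for the solution maps of parametric PDEs. Their expressive power in this setting is well understood: they can emulate sparse polynomial expansions \cite{OSZ} and reduced basis methods \cite{KPRS}. Since each training sample requires a simulation, the more pressing question is how many samples they need.

Adcock, Brugiapaglia, Dexter and Moraga \cite{ABDM} answered this question for holomorphic functions $f:[-1,1]^d\to\cV$ with values in a Hilbert space. Their \emph{practical existence theorem} supplies a class of networks and a loss function whose minimizers have error $\exp(-cm^{1/(2d)})$, up to logarithms, measurement error and discretization error. Their procedure emulates a polynomial method, and they ask whether one can do better. Their experiments on diffusion equations suggest that one can. This leaves three issues.

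\smallskip
\textbf{(1)} The exponent deteriorates with $d$. Under holomorphy alone it cannot exceed $1/d$.

\textbf{(2)} The theory treats the Hilbert space as an obstacle. A sample is an entire solution of a PDE, yet it is credited with no more information than a single number.

\textbf{(3)} The learned function takes values in the span of the $m$ samples. Its error is therefore at least the $m$-width of the set of solutions.
\smallskip

We show that (2) is the key to the other two. We determine the optimal exponent for a broad class of elliptic problems, which contains both examples of \cite{ABDM}, and find that it does not depend on $d$.

\subsection{Motivations}

Consider the problem
\begin{equation}\label{pde}
-\nabla\cdot(a(x,y)\nabla u(x,y))=g(x,y)\ \text{ in }\Omega,\qquad u(\cdot,y)=0\ \text{ on }\partial\Omega,
\end{equation}
where $\Omega\subset\R^n$ and $y\in[-1,1]^d$. Three of its features matter here.

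\smallskip
\textbf{(i)} There are many parameters but few fields. Usually $a$ is a function, such as the exponential, of one expansion $\sum_jy_j\psi_j(x)$. More terms increase $d$, but there is still one field.

\textbf{(ii)} The equation is local. One snapshot $u(\cdot,y)$ tests it in every part of $\Omega$ at once.

\textbf{(iii)} The solver is a black box. As in \cite{ABDM}, the anisotropy is hidden. We take this to mean that the $\psi_j$, the law that turns the field into $a$, and the source $g$ are all unknown.
\smallskip

Feature (i) does not make the solution map low dimensional. The direction $(\psi_j(x))_{j=1}^d$ turns as $x$ moves, and the solution at each point depends on all these directions. We shall see that (i) helps only in combination with (ii).

\subsection{Contributions}

Let $q$ be the number of fields. Our first contribution, Theorems \ref{t:main} and \ref{t:dnn}, is a practical existence theorem for uniformly random samples and fully connected networks. Its error bound has three main terms:

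\smallskip
\textbf{(a)} an approximation error $\exp(-cm^{1/q})$;

\textbf{(b)} a measurement error $\eta^\theta$, where $\eta$ bounds the noise and $\theta<1$ can be chosen freely;

\textbf{(c)} a discretization error, equal to the best approximation error in the finite element space.
\smallskip

\noindent For the 30-dimensional example in \cite{ABDM}, this replaces $\exp(-cm^{1/60})$ by $\exp(-cm)$.

Our second contribution, Theorem \ref{t:lower}, consists of lower bounds. Together, the results give the following orders for the number of exact samples needed to reach accuracy $\varepsilon$, for fixed $d$.
\begin{center}
\begin{tabular}{ll}
\hline
Whole solution, from snapshots & $\log^q(1/\varepsilon)$\\
Whole solution, within the span of the snapshots & $\log^{d-o(1)}(1/\varepsilon)$\\
Spatial mean, from samples of the spatial mean & $\log^{d-o(1)}(1/\varepsilon)$\\
\hline
\end{tabular}
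\end{center}
The upper bounds in the last two rows are given by polynomial interpolation. Thus a user who wants just one quantity of interest should still keep the whole snapshots.

The procedure first learns, by principal component analysis on small patches of $\Omega$, linear relations between the snapshots and simple functions of $y$. It then uses these relations to label new parameter values, and trains the network on the labels. Three facts make this work. On a patch of size $H$, the relevant data have only $O(\log^q(1/H))$ degrees of freedom, to any fixed order of accuracy in $H$. A subspace of this dimension that fits the samples fits all of $[-1,1]^d$. Finally, the learned relations nearly contain the unknown PDE, so they inherit its stability. The PDE itself is never identified.

The gain comes from the training signal and not from the architecture: a long enough polynomial expansion fitted to the same labels would also attain it. Our results concern the number of samples. We do not claim a reduction in total computing time.

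\subsection{Related work}

The approach of \cite{ABDM} has since been extended to holomorphic operators, with rates that are optimal for the holomorphic classes up to logarithms \cite{ADM}. Kernel methods for analytic operators are analysed in \cite{AHRS}. The survey \cite{BFN} lists the minimax analysis of classes that arise from specific parametric PDEs as an open direction. Reduced basis methods can be much faster than polynomials, and converge at the rate of the Kolmogorov widths \cite{BCDDPW,CD}. Non-intrusive variants include \cite{PW,Pra,Zha}. Any method that combines $m$ snapshots linearly is subject to Theorem \ref{t:lower}(b).

The closest results in spirit are those of Boull\'e, Halikias and Townsend \cite{BHT} and Sch\"afer and Owhadi \cite{SO}. They use locality to recover the \emph{linear} map from source to solution, for one fixed elliptic operator, from polylogarithmically many designed sources. Here the map is nonlinear, the operator changes with every sample, and the samples are not designed. That random fields are low dimensional on small subdomains is exploited in \cite{CJGX,HLZ}, where the equation is known and local problems can be solved at will.

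Learning an equation in order to solve it is an established idea \cite{PW,JOHHO}. For scalar diffusion with a known positive source and a sufficiently regular coefficient, a snapshot even determines $a(\cdot,y)$ \cite{BCDPW}. This route is closed in our setting, where $a$ is rough and matrix valued and $g$ is unknown. Recovering a function by minimizing a form that is small on its graph is the idea of Marx et al.\ \cite{MPWHL}.

Our proofs use the low-rank approximation of solutions of homogeneous elliptic equations \cite{BH,BL}, a volume count across scales in the manner of \cite{CM}, sample compression \cite{FW}, and the ray argument of \cite{BG}.

\section{Learning solution maps via DNNs}

For a multi-index $\nu$ we write $|\nu|=\sum_j\nu_j$. For a matrix, $|\cdot|$ is the spectral norm and $\nm{\cdot}_\infty$ the largest absolute row sum. We write $T_l$ for the tensor Chebyshev polynomials, $P_\nu$ for the orthonormal tensor Legendre polynomials, and $Q_r(z)=z+(-r,r)^n$. The singular values of a compact operator are $\sigma_1\ge\sigma_2\ge\cdots$. Real Hilbert spaces are complexified where holomorphy is discussed.

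\subsection{Setup}

Let $\cU=[-1,1]^d$ with the uniform probability measure $\varrho$. Let $\Omega\subseteq(0,1)^n$ be any nonempty open set, and let $\cV=H^1_0(\Omega)$ with $\nm v_\cV=\nm{\nabla v}_{L^2}$. Elements of $\cV$ are extended by zero, and satisfy $\nm v_{L^2}\le\nm v_\cV$. The target is $f:\cU\to\cV$, where $f(y)=u(\cdot,y)$ is the weak solution of \eqref{pde}. We fix a subspace $\cV_h\subset\cV$ with basis $\varphi_1,\dots,\varphi_K$ and orthogonal projection $\mathcal P_h$.

\subsection{DNNs}

Following \cite{ABDM}, a feedforward network $\Phi:\R^d\to\R^K$ represents the function
\[
f_\Phi(y)=\sum_{j=1}^K(\Phi(y))_j\varphi_j .
\]
A \emph{fully connected class} $\cN$ consists of all networks with a given activation, number of hidden layers (depth) and number of neurons per hidden layer (width). All weights and biases are trainable.

\subsection{Problem statement}

Let $y_1,\dots,y_m$ be independent with law $\varrho$. The data are
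\begin{equation}\label{data}
u_i=f(y_i)+e_i\in\cV,\qquad \nm{e_i}_\cV\le\eta,\qquad i=1,\dots,m.
\end{equation}
The errors $e_i$ include those of the solver. They may depend on $f$ and on all the sample points.

\begin{problem}\label{p:one}
Given \eqref{data}, and with no access to $a$ or $g$, train a network $\hat\Phi$ such that $f_{\hat\Phi}$ is close to $f$ in $L^2_\varrho(\cU;\cV)$.
\end{problem}

\section{Holomorphy and hidden fields}

\subsection{Holomorphy}

For $\rho>1$, let $\cE_\rho\subset\C$ be the open region bounded by the ellipse with foci $\pm1$ and semi-axes $(\rho\pm\rho^{-1})/2$. It is convex and symmetric. Hence a real $q\times d$ matrix $b$ with $\nm b_\infty\le1$ maps $\cE_\rho^d$ into $\cE_\rho^q$.

We use two classical facts. First, $|T_l|\le\rho^{|l|}$ on $\cE^q_\rho$. Second, a function that is holomorphic and bounded by $M$ on $\cE_\rho^q$ has Chebyshev coefficients of norm at most $2^qM\rho^{-|l|}$.

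\subsection{Hidden fields}

\begin{definition}\label{d:class}
Let $1\le q\le d$, $\rho>1$, $0<s\le1$ and $B\ge2$. The class $\HF=\HF(d,q,\rho,s,B)$ consists of the solution maps of \eqref{pde} with
\[
a(x,y)=A(x,\Psi(x)y),\qquad g(x,y)=G(x,\Psi(x)y),
\]
where the following hold.
\begin{enumerate}
\item[(H1)] $\Psi:\Omega\to\R^{q\times d}$ satisfies $\nm{\Psi(x)}_\infty\le1$ and $\nm{\Psi(x)-\Psi(x')}_\infty\le B|x-x'|^s$.
\item[(H2)] $A:\Omega\times\cE_\rho^q\to\C^{n\times n}$ and $G:\Omega\times\cE_\rho^q\to\C$ are measurable in $x$, holomorphic in the second variable $t$, and real for real $t$.
\item[(H3)] $|A|\le B$ and $\operatorname{Re}\xi^*A\xi\ge|\xi|^2/B$ for $\xi\in\C^n$. Also $|G(x,t)|\le g_*(x)$ with $\nm{g_*}_{L^2}\le B$.
\end{enumerate}
\end{definition}

By the complex Lax--Milgram theorem, each $f\in\HF$ is holomorphic on $\cE_\rho^d$ and bounded there by $B^2$. So, after scaling, it is covered by \cite{ABDM}.

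The affine and the log-transformed coefficients in the experiments of \cite{ABDM} both have $q=1$. Since $A$ may be rough in $x$, discontinuous media are included too. For example, a planar checkerboard with one parameter per square has $q\le4$, however many squares there are. Indeed, colour the squares with four colours so that equal colours do not touch, and use one field per colour.

\begin{problem}\label{p:two}
Find the best rate in $m$ at which Problem \ref{p:one} can be solved for all $f\in\HF$, when $\Psi$, $A$ and $G$ are unknown.
\end{problem}

\section{Main results}

\subsection{The training procedure}\label{s:proc}

The procedure has three parameters: a tolerance $\delta\in(0,1)$, an order $R\in\N$ and a number $\mu\in(0,1/2]$. The last two are fixed in Appendix \ref{s:proof}. Let $k=\lceil2R/s\rceil$. Let $H$ be the smallest number of the form $2^{-2kJ}$, $J\in\N_0$, with $H^R\ge\delta$, and put $\lambda=H^{-n-2}\delta$.

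Let $Z$ be the set of $z\in H\Z^n$ for which $Q_H(z)$ meets $\Omega$. Let $\chi_z$ be the tensor hat function on $Q_H(z)$, so that $\sum_{z\in Z}\chi_z=1$ on $\Omega$. A \emph{cell} is a pair $c=(z,b)$, where $z\in Z$, $b\in(H\Z)^{q\times d}$ and $\nm b_\infty\le1$. The matrix $b$ is a guess for the value of $\Psi$ near $z$. Define the features
\[
\phi(t,y)=\big(\rho^{-|l|/2}\,T_l(t)\,y^\nu\big)_{l\in\N_0^q,\ \nu\in\N_0^d,\ |\nu|\le k}\in\ell^2
\]
and, for $v\in\cV$, the lift
\[
F_c(y,v)=\phi(by,y)\otimes\big(v|_{Q_H(z)},1\big)\in\cW_z:=\ell^2\otimes\big(H^1(Q_H(z))\oplus\R\big).
\]

\noindent\emph{Stage 1: local relations.} For each cell, let $\Xi_c:\R^m\to\cW_z$ have columns $F_c(y_i,u_i)$. Let $S_c$ be the span of its left singular vectors with singular value greater than $\lambda$. Call $c$ \emph{active} if $\dim S_c\le\mu^2m/16$. This stage needs only one $m\times m$ Gram matrix per cell.

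\smallskip
\noindent\emph{Stage 2: labels.} Let $X=\operatorname{span}\{\chi_zu_i:z\in Z,\ i\le m\}$. For $y\in\cU$, let $\tilde f(y)$ be the minimizer of least norm of the convex problem
\begin{equation}\label{label}
\min_{v\in X}\cJ(y,v),\qquad \cJ(y,v)=\max_{c\text{ active}}\dist\big(F_c(y,v),S_c\big).
\end{equation}
An empty maximum is zero. The minimum is attained, since $\cJ(y,\cdot)$ is a norm of an affine function. The map $\tilde f$ is measurable, being the pointwise limit of the continuous Tikhonov-regularized minimizers.

\smallskip
\noindent\emph{Stage 3: training.} Solve the unregularized least-squares problem
\begin{equation}\label{train}
\min_{\Phi\in\cN}\ \nm{f_\Phi-\tilde f}_{L^2_\varrho(\cU;\cV)} .
\end{equation}
Stages 2 and 3 use no further samples of $f$.

\subsection{Upper bounds}

\begin{theorem}\label{t:main}
Let $0<\theta<1$. There are $R,\mu,C_0,\delta_0$, depending only on $\theta,d,n,q,\rho,s,B$, with the following property. Let $0<\delta\le\delta_0$ and
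\[
m=\lceil C_0\log^q(1/\delta)\rceil .
\]
Then for each $f\in\HF$, with probability at least $1-\delta$,
\[
\sup_{y\in\cU}\nm{f(y)-\tilde f(y)}_\cV\le\delta^\theta
\]
for all data \eqref{data} with $\eta\le\delta$. Moreover, there are $c,C>0$ depending only on $n,q,\rho,s,B$ such that for $\theta=c/\log(2d)$ one may take $C_0\le\exp(C\log^3(2d))$ and $\delta_0\ge\exp(-C\log^4(2d))$.
\end{theorem}

Any samples beyond this number are simply discarded. For exact data and $\varepsilon\le1/2$, the choice $\delta=\min\{\delta_0,\varepsilon^{1/\theta}\}$ shows that
\[
\exp(C\log^3(2d))\,\log^q(1/\varepsilon)
\]
random snapshots give uniform accuracy $\varepsilon$. The next theorem puts the result in the form used in \cite{ABDM}.

\begin{theorem}\label{t:dnn}
Let $\theta,C_0,\delta_0$ be as in Theorem \ref{t:main}, and suppose that $\delta:=\max\{\eta,\exp(-(m/C_0)^{1/q})\}\le\delta_0$. Let $\cN$ be any fully connected ReLU class of width at least $C\log^{d+1}(1/\delta)$ and depth at least $C\log^2(1/\delta)$, where $C=C(d,\rho,B)$. Then for each $f\in\HF$ the following holds with probability at least $1-\delta$. Every $\hat\Phi\in\cN$ whose loss in \eqref{train} is within $E_{\rm opt}$ of the infimum satisfies
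\[
\nm{f-f_{\hat\Phi}}_{L^2_\varrho(\cU;\cV)}\le3(E_1+E_2)+E_3+E_{\rm opt},
\]
where
\[
E_1=\exp\big(-\theta(m/C_0)^{1/q}\big),\qquad E_2=\eta^\theta,\qquad E_3=\nm{f-\mathcal P_hf}_{L^2_\varrho(\cU;\cV)} .
\]
\end{theorem}

Both theorems are proved in Appendix \ref{a:upper}. No constant depends on $\Omega$ or $\cV_h$. Unlike the theorem of \cite{ABDM}, they require a bound on the noise, and the favourable event depends on $f$.

There are at most $(3/H)^{n+qd}$ cells, and \eqref{label} has at most $m(3/H)^n$ unknowns. Since $H\ge\delta^{1/R}$ and $R\to\infty$ as $\theta\to1$, both numbers can be made an arbitrarily small power of $1/\delta$ for fixed $d$. They are not polynomial in $m$.

\subsection{Lower bounds}

A \emph{method} chooses $m$ points of $\cU$, possibly at random and adaptively, receives one datum at each, and returns an approximation by any measurable rule. Errors are measured in $L^2_\varrho$. We say that a method \emph{errs by} $\varepsilon$ if, for some $f\in\HF$ and some admissible noise, its error is at least $\varepsilon$ with probability at least $1/4$.

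\begin{theorem}\label{t:lower}
There is $C=C(d,\rho,\Omega)$ such that the following hold for all $m\ge2$.
\begin{enumerate}
\item[(a)] \emph{The exponent is optimal.} Every method that receives exact snapshots errs by $\exp(-Cm^{1/q})$.
\item[(b)] \emph{Subspaces are slower.} There is one $f\in\HF$ such that, for every $m$ and every subspace $Y\subset\cV$ of dimension at most $m$,
\[
\nm{\dist(f(\cdot),Y)}_{L^2_\varrho(\cU)}\ge\exp(-Cm^{1/d}\log m).
\]
\item[(c)] \emph{Scalar data are slower.} Every method that approximates $y\mapsto\int_\Omega u(x,y)\D x$ from exact values of this function errs by $\exp(-Cm^{1/d}\log m)$.
\item[(d)] \emph{The noise cannot enter linearly.} For each $D\ge1$ there is $C_D$, independent of $m$, and a noise level $\exp(-C_Dm^{2/d})\le\eta\le1/m$ at which every method errs by $D\eta$.
\item[(e)] \emph{Regularity of the fields is needed.} If the H\"older bound in (H1) is replaced by continuity, then at every noise level $\eta>0$ every method errs by $\exp(-Cm^{1/d})$.
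\end{enumerate}
In (b) and (c) only one field is used, $a$ is scalar, affine in $y$ and Lipschitz in $x$, and $g$ does not depend on $y$.
\end{theorem}

The proof is in Appendix \ref{a:lower}. Part (a) and Theorem \ref{t:dnn} solve Problem \ref{p:two}, up to the constant in the exponent.

Part (b) applies to best $m$-term polynomials and to reduced bases of dimension $m$, even when these are built with full knowledge of the equation. It also applies to the networks trained in \cite{ABDM}. Their coefficients lie in the span of the data, since projecting onto this span would otherwise lower the loss. On this single PDE, all these approximations have error at least $\exp(-Cm^{1/d}\log m)$, whereas Theorem \ref{t:main} gives $\exp(-cm)$.

Part (d) shows that, for $d>2q$, no method satisfies Theorem \ref{t:main} with $\delta^\theta$ replaced by a constant multiple of $\delta$.

\section{Conclusion}

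For elliptic problems driven by $q$ hidden fields, the optimal error from $m$ snapshots is $\exp(-\Theta(m^{1/q}))$, and uniformly random samples attain it. The exponent $1/d$ of the holomorphic theory returns if the data are reduced to a scalar, or if the snapshots are only combined globally. It remains open whether the dependence on $d$ can be made polynomial, whether the labels can be computed in time polynomial in $m$, and whether the result extends to nonlinear equations.

\appendix

\section{Proofs of Theorems \ref{t:main} and \ref{t:dnn}}\label{a:upper}

Until \S\ref{s:dnnproof}, the letters $c,C$ denote positive constants that depend only on $n,q,\rho,s,B$. In particular, they do not depend on $d$ or $R$.

\subsection{From samples to uniform bounds}

\begin{lemma}\label{l:prop}
Let $\rho_0=\rho^{1/4}$ and $0<\mu\le1/2$. There is $\vartheta=\vartheta(\mu,d,\rho)\in(0,1]$ with the following property. If a Hilbert-valued function $w$ is holomorphic and bounded by $M$ on $\cE_{\rho_0}^d$, and $\varrho\{y:\nm{w(y)}>\tau\}\le\mu$, then
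\[
\sup_\cU\nm w\le M^{1-\vartheta}\tau^\vartheta .
\]
One can take $\vartheta=c/\log(2d)$ for $\mu=1/2$, and $\vartheta\to1$ as $\mu\to0$ with $d$ fixed.
\end{lemma}

\begin{proof}
By duality and scaling we may assume that $w$ is scalar, $M=1$ and $0<\tau<1$. Fix $y\in\cU$ and use polar coordinates about $y$. Suppose that on every ray that meets $\cU$ in a segment of length $\ell>0$, the set $\{|w|>\tau\}$ has length greater than $\mu^{1/d}\ell$. Then the integral of $r^{d-1}$ over this set exceeds $\mu\ell^d/d$, which contradicts the hypothesis. So some segment containing $y$ violates this supposition.

Parametrize that segment by $y^0+ty^1$, $t\in[-1,1]$. Since $|y^0_j|+|y^1_j|\le1$ for all $j$, the function $h(t)=w(y^0+ty^1)$ is holomorphic and bounded by $1$ on $\cE_{\rho_0}$. The set $E=\{t\in[-1,1]:|h(t)|\le\tau\}$ is compact, and $E'=[-1,1]\setminus E$ has length at most $2\mu^{1/d}$.

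Let $\mathcal G$ be the Green function of $\cE_{\rho_0}$ and $\alpha$ the arcsine probability measure. For $F\subseteq[-1,1]$ put $U_F(\zeta)=\int_F\mathcal G(\zeta,t)\D\alpha(t)$. We need three facts.
\begin{itemize}
\item By compactness, $\mathcal G\ge c$ on $[-1,1]^2$. So $U_F\ge c\,\alpha(F)$ on $[-1,1]$.
\item Since $\mathcal G(\zeta,t)\le\log(2\rho_0/|\zeta-t|)$, we have $\alpha\{t:\mathcal G(\zeta,t)>v\}\le Ce^{-v/2}$. Integrating in $v$ gives $\sup U_F\le C\alpha(F)\log(2/\alpha(F))$.
\item $U_{[-1,1]}(\zeta)=\log(\rho_0/|\zeta+\sqrt{\zeta^2-1}|)$. This is at most $\log\rho_0$, with equality on $[-1,1]$.
\end{itemize}
The function $\log|h|+\log(1/\tau)\,U_E/\sup U_E$ is subharmonic on $\cE_{\rho_0}\setminus E$, and its upper limits at the boundary are nonpositive. Hence $|h(t)|\le\tau^{U_E(t)/\sup U_E}$ for $t\in E'$. By the three facts,
\[
\frac{U_E(t)}{\sup U_E}\ge\max\Big\{\frac{c}{\log(2/\alpha(E))},\ 1-C\alpha(E')\log\frac2{\alpha(E')}\Big\}.
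\]
It remains to note that $\alpha(E)\ge\frac2\pi(1-2^{-1/d})\ge1/(\pi d)$ and $\alpha(E')\le C\mu^{1/(2d)}$.
\end{proof}

The next lemma holds for all subspaces at once. This is what permits adversarial noise.

\begin{lemma}\label{l:gen}
Let $w$ take values in a real Hilbert space $\cW$ on $\cU$, and be holomorphic and bounded by $M$ on $\cE^d_{\rho_0}$. With probability at least $1-e^{-\mu m/2}$, every subspace $S\subset\cW$ with $\dim S\le\mu^2m/16$ satisfies
\[
\sup_{y\in\cU}\dist(w(y),S)\le M^{1-\vartheta}\Big(m\max_{i\le m}\dist(w(y_i),S)\Big)^\vartheta .
\]
\end{lemma}

\begin{proof}
Let $N=\lfloor\mu^2m/16\rfloor$ and $w_i=w(y_i)$. For $I\subseteq\{1,\dots,m\}$ with $|I|\le N$, let $D_I(y)$ be the distance from $w(y)$ to the set $\{\sum_{i\in I}\gamma_iw_i:|\gamma_i|\le1\}$.

Condition on $(y_i)_{i\in I}$, and let $t_*=\inf\{t:\varrho\{D_I>t\}\le\mu\}$. Then $\varrho\{D_I>t_*\}\le\mu\le\varrho\{D_I\ge t_*\}$. Therefore
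\begin{equation}\label{quantile}
\varrho\big\{y:D_I(y)>\max_jD_I(y_j)\big\}\le\mu
\end{equation}
fails with probability at most $(1-\mu)^{m-N}\le e^{-15\mu m/16}$. With $x=\mu^2/16$, the number of sets $I$ is at most $\exp(mx\log(e/x))\le\exp(m\sqrt{ex})\le e^{7\mu m/16}$. So \eqref{quantile} holds for all $I$ with probability at least $1-e^{-\mu m/2}$.

Now let $\dim S\le N$, let $\Pi$ be the orthogonal projection onto $S$, and put $\tau=\max_i\dist(w_i,S)$. Among the vectors $\Pi w_i$, choose a basis $(\Pi w_i)_{i\in I}$ of their span with maximal volume. By Cramer's rule, every $\Pi w_j$ is a combination of these with coefficients in $[-1,1]$. Hence $D_I(y_j)\le(N+1)\tau$ for all $j$. By \eqref{quantile}, outside a set of measure $\mu$ we have
\[
\dist(w(y),S)\le D_I(y)+N\tau\le(2N+1)\tau\le m\tau.
\]
Apply Lemma \ref{l:prop} to $w-\Pi w$.
\end{proof}

\subsection{Solutions of a fixed homogeneous equation}

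The following lemma gives approximation of any order in the ratio of two scales, with a dimension that does not depend on the ratio. It needs no regularity of the coefficient or of $\Omega$.

Let $a_0:\Omega\to\R^{n\times n}$ be measurable and satisfy the bounds on $A$ in (H3). Call $v\in\cV$ \emph{harmonic in} $Q$ if $\int a_0\nabla v\cdot\nabla\varphi=0$ for all $\varphi\in H^1_0(Q\cap\Omega)$.

\begin{lemma}\label{l:harm}
Let $0<r\le1$, $J\ge2$, $r'=2^{-J}r$ and $N\in\N$. There is a subspace $Y\subset H^1(Q_{r'}(z))$ with $\dim Y\le N$ such that every $v$ that is harmonic in $Q_r(z)$ satisfies
\[
\dist\big(v|_{Q_{r'}(z)},Y\big)\le\frac C{r'}\,(CN^{-1/n})^{J-1}\nm v_\cV .
\]
\end{lemma}

\begin{proof}
We omit the centre $z$. For $\ell\le1$, let $\mathcal H_\ell$ be the closure in $L^2(Q_\ell)$ of the functions that are harmonic in $Q_\ell$. Testing with $\chi^2v$ for a cutoff $\chi$ gives Caccioppoli's inequality
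\[
\nm{\nabla v}_{L^2(Q_{\ell/2})}\le C\ell^{-1}\nm v_{L^2(Q_\ell)},
\]
which extends to $\mathcal H_\ell$. Divide $Q_{\ell/2}$ into $i^n$ equal cubes. By Poincar\'e's inequality, replacing $v$ by its averages on these cubes causes an $L^2$ error of at most $Ci^{-1}\nm v_{L^2(Q_\ell)}$. So the restriction $\mathcal H_\ell\to\mathcal H_{\ell/2}$ is compact, with $\sigma_j\le Cj^{-1/n}$.

Horn's inequality \cite{Horn} states that $\prod_{j\le N}\sigma_j(T'T'')\le\prod_{j\le N}\sigma_j(T')\sigma_j(T'')$ for compact operators. The restriction $T:\mathcal H_r\to\mathcal H_{2r'}$ is a product of $J-1$ of the maps above. Hence
\[
\sigma_N(T)^N\le\prod_{j\le N}\sigma_j(T)\le\big(C^N(N!)^{-1/n}\big)^{J-1}.
\]
Since $N!\ge(N/e)^N$, we get $\sigma_N(T)\le(CN^{-1/n})^{J-1}$. Finally, the restriction $\mathcal H_{2r'}\to H^1(Q_{r'})$ has norm at most $C/r'$. Let $Y$ be the image under this map of the span of the first $N$ left singular vectors of $T$.
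\end{proof}

\subsection{The local structure of the solution map}

We write $\alpha\preceq\beta$ if $\alpha\le m^C\beta$. The parameters chosen in \S\ref{s:proof} will satisfy
\begin{equation}\label{standing}
R\ge n+2,\qquad m\ge(2d)^{R^2},\qquad m\ge\log(1/\delta)\ge1,\qquad m^{C_*}H\le1,
\end{equation}
where $C_*$ is a constant that is as large as the arguments below require. In particular $(2d)^{CR^2}\preceq1$, and $\delta\le H^R\le2^{2kR}\delta\preceq\delta$. We may also assume that $J\ge2$ and $H\le d^{-2}$.

Let $n_k\le(d+1)^k$ be the number of $\nu\in\N_0^d$ with $|\nu|\le k$. We have $\nm{\phi(t,y)}\preceq1$ on $\cE_{\rho_0}^q\times\cE^d_{\rho_0}$. So for every cell $c$, the function
\[
w_c(y):=F_c(y,f(y))
\]
is holomorphic on $\cE_{\rho_0}^d$, with $\nm{w_c}\preceq1$ there.

For $z\in Z$, choose $x_z\in Q_H(z)\cap\Omega$, and obtain $b_z$ by rounding the entries of $\Psi(x_z)$ towards zero to $H\Z$. We call $(z,b_z)$ a \emph{good} cell. On $Q_{\sqrt H}(z)\cap\Omega$, the matrix $\Delta(x)=\Psi(x)-b_z$ satisfies $\nm{\Delta(x)}_\infty\le CH^{s/2}$.

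Let $x$ lie in this set and $t\in\cE^q_{\rho^{3/4}}$. Then $y\mapsto A(x,t+\Delta(x)y)$ is holomorphic and bounded by $B$ on the polydisc of radius $1/\epsilon$, where $\epsilon:=CH^{s/2}\le1/2$. Denote its Taylor coefficients by $A_\nu(x,t)$. For $y\in\cU$, Cauchy's estimates give $|A_\nu|\le B$ and
\begin{equation}\label{taylor}
\Big|A(x,t+\Delta(x)y)-\sum_{|\nu|\le k}A_\nu(x,t)y^\nu\Big|\le2B\epsilon^{k+1},\qquad
\Big|\sum_{1\le|\nu|\le k}A_\nu(x,t)y^\nu\Big|\le2B\epsilon .
\end{equation}
The same bounds hold for $G$ and its coefficients $G_\nu$, with $g_*(x)$ in place of $B$. By the choice of $k$ we have $\epsilon^k\le C^kH^R\preceq\delta$.

\begin{lemma}[Local rank]\label{l:rank}
For each good cell $c=(z,b_z)$ there is a subspace $Y_c\subset\cW_z$ with
\[
\dim Y_c\le(2d)^{CR^2}\log^q(1/\delta),\qquad\sup_{y\in\cU}\dist(w_c(y),Y_c)\preceq\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: decoupling.} Let $Q^j$ be the cube with centre $z$ and half-side $2^{-Jj}\sqrt H$, for $j=0,\dots,k$. Thus $Q^k=Q_H(z)$. For $t\in\cE^q_{\rho^{3/4}}$ and $y\in\cU$, put
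\[
a^{t,y}(x)=\begin{cases}A(x,t+\Delta(x)y),&x\in Q^0\cap\Omega,\\ a(x,y),&x\in\Omega\setminus Q^0,\end{cases}
\]
and define $g^{t,y}$ in the same way. Let $u^{t,y}$ solve \eqref{pde} with these data. It is holomorphic in $t$, its norm is at most $B^2$, and it equals $f(y)$ when $t=b_zy$.

\smallskip
\emph{Step 2: fixed $t$.} Fix $t\in[-1,1]^q$ and let $a_0=A(\cdot,t)$. We construct spaces $Y_j\subset H^1(Q^j)$, independent of $y$, and bound
\[
\varepsilon_j=\sup_{y\in\cU}\dist(u^{t,y}|_{Q^j},Y_j).
\]
Take $Y_0=\{0\}$, so that $\varepsilon_0\le C$.

Suppose that $Y_j$ is given. Fix $y$, write $u=u^{t,y}$, and let $v\in Y_j$ be closest to $u|_{Q^j}$. Define $p,p'\in H_0^1(Q^j\cap\Omega)$ by requiring, for all $\varphi$ in this space,
\begin{align*}
\int a_0\nabla p\cdot\nabla\varphi&=\int g^{t,y}\varphi-\int(a^{t,y}-a_0)\nabla u\cdot\nabla\varphi,\\
\int a_0\nabla p'\cdot\nabla\varphi&=\sum_{|\nu|\le k}y^\nu\int G_\nu\varphi-\sum_{1\le|\nu|\le k}y^\nu\int A_\nu\nabla v\cdot\nabla\varphi .
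\end{align*}
As $y$ varies, $p'$ stays in a fixed space of dimension at most $n_k(1+\dim Y_j)$. By \eqref{taylor},
\[
\nm{p-p'}_\cV\le C(\epsilon\,\varepsilon_j+\epsilon^{k+1}).
\]
The function $u-p$ is harmonic in $Q^j$ and has norm at most $C$. Apply Lemma \ref{l:harm} to the pair $Q^j,Q^{j+1}$, with the least $N$ such that $CN^{-1/n}\le2^{-2k(R+1)}$. Then $N\le2^{CR^2}$. On $Q^{j+1}$, the distance from $u-p$ to a fixed space of dimension at most $N$ is at most
\[
CH^{-1}2^{-2k(R+1)(J-1)}=C\,2^{2k(R+1)}H^R .
\]
Let $Y_{j+1}$ be the sum of the two fixed spaces, restricted to $Q^{j+1}$. Since $u=(u-p)+p'+(p-p')$,
\[
\dim Y_{j+1}\le n_k(1+\dim Y_j)+N,\qquad\varepsilon_{j+1}\le C\epsilon\,\varepsilon_j+2^{CR^2}H^R .
\]
After $k\le CR$ steps we obtain a space $Y^t:=Y_k$ with $\dim Y^t\le(2d)^{CR^2}$ and $\varepsilon_k\preceq\delta$.

\smallskip
\emph{Step 3: interpolation in $t$.} Put $W(t,y)=\phi(t,y)\otimes(u^{t,y}|_{Q^k},1)$, so that $w_c(y)=W(b_zy,y)$. For fixed real $t$, the vectors $\phi(t,y)$ span a space of dimension at most $n_k$. By Step 2, $W(t,\cdot)$ therefore stays within distance $\preceq\delta$ of a space of dimension at most $n_k(1+\dim Y^t)$.

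For fixed $y$, the function $W(\cdot,y)$ is holomorphic on $\cE_{\rho_0}^q$ with norm $\preceq1$. Interpolate it on the tensor Chebyshev grid with $L=\lceil\log(1/\delta)/\log\rho_0\rceil$ nodes per variable. The Lebesgue constant is at most $(2L)^q\preceq1$. So the error on $[-1,1]^q$ is $\preceq\rho_0^{-L}\le\delta$. Evaluate the interpolant at $t=b_zy$, and let $Y_c$ be the sum of the $L^q$ spaces that belong to the nodes.
\end{proof}

Write $F^0_c(y,v)=\phi(by,y)\otimes(v|_{Q_H(z)},0)$ for the linear part of $F_c(y,\cdot)$.

\begin{lemma}[Local equations]\label{l:law}
For each good cell $c=(z,b_z)$ there is a linear map $L_c$ from $\cW_z$ to the dual of $H_0^1(Q_H(z)\cap\Omega)$ such that $\nm{L_c}\preceq1$ and $\sup_\cU\nm{L_cw_c}\preceq\delta$. Moreover, for all $y\in\cU$ and $v\in\cV$,
\begin{equation}\label{coercive}
\nm v_\cV\preceq H^{-n-1}\Big(\max_{c\ \mathrm{good}}\nm{L_cF_c^0(y,v)}+\delta\nm v_\cV\Big).
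\end{equation}
\end{lemma}

\begin{proof}
Expand $A_\nu(x,t)=\sum_lA_{l\nu}(x)T_l(t)$, and likewise $G_\nu$. Then $|A_{l\nu}|\le2^qB\rho^{-3|l|/4}$ and $|G_{l\nu}|\le2^qg_*\rho^{-3|l|/4}$. For $\zeta=(v_{l\nu},\gamma_{l\nu})_{l,\nu}\in\cW_z$, define
\[
\langle L_c\zeta,\varphi\rangle=\sum_{l,\nu}\rho^{|l|/2}\int\big(A_{l\nu}\nabla v_{l\nu}\cdot\nabla\varphi-\gamma_{l\nu}G_{l\nu}\varphi\big).
\]
The Cauchy--Schwarz inequality gives $\nm{L_c}\le C\sqrt{n_k}\preceq1$. If $\zeta=\phi(b_zy,y)\otimes(v|_{Q_H(z)},\gamma)$ with $v\in\cV$, then \eqref{taylor} with $t=b_zy$ gives
\[
\Big|\langle L_c\zeta,\varphi\rangle-\int\big(a(\cdot,y)\nabla v\cdot\nabla\varphi-\gamma g(\cdot,y)\varphi\big)\Big|\preceq\delta\,(\nm v_\cV+|\gamma|)\,\nm\varphi_\cV .
\]
Taking $(v,\gamma)=(f(y),1)$ proves the bound on $L_cw_c$. For \eqref{coercive}, take $\gamma=0$ and $\varphi=\chi_zv$ in each term of
\[
B^{-1}\nm v_\cV^2\le\sum_{z\in Z}\int a(\cdot,y)\nabla v\cdot\nabla(\chi_zv),
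\]
and use $\nm{\chi_zv}_\cV\le CH^{-1}\nm v_\cV$ and $|Z|\le(3/H)^n$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}\label{s:proof}

\emph{Step 1: parameters.} By Lemma \ref{l:prop}, choose $\mu$ such that $\vartheta>\theta$. Put
\[
R=\Big\lceil\frac{3n+5}{\vartheta-\theta}\Big\rceil,\qquad\Lambda=(2d)^{C_1R^2},\qquad C_0=\Lambda\mu^{-2},\qquad\delta_0=(\Lambda/\mu)^{-C_2R}.
\]
Take the constant $C_1\ge1$ so large that $\mu^2m/16$ exceeds the dimension bound in Lemma \ref{l:rank}, and that
\begin{equation}\label{union}
(3/H)^{n+qd}e^{-\mu m/2}\le\delta .
\end{equation}
The latter is possible because $H\ge\delta$.

Let $x=\delta^{-1/R}\ge(\Lambda/\mu)^{C_2}$. Then $H\le2^{2k}/x$ and $m\le2\Lambda\mu^{-2}(R\log x)^q$. So \eqref{standing} holds once the constant $C_2$ is large enough.

For the last claim of the theorem, take $\mu=1/2$ and $\theta=\vartheta/2$. Then $R\le C\log(2d)$, which gives the stated bounds on $C_0$ and $\delta_0$.

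\smallskip
\emph{Step 2: all learned relations are accurate.} By \eqref{union}, with probability at least $1-\delta$ the conclusion of Lemma \ref{l:gen} holds for every $w_c$. This event does not involve the noise, and we work on it from now on.

Since $\eta\le\delta$, the $i$th column of $\Xi_c$ is within distance $\preceq\delta$ of $w_c(y_i)$. It is also within $\lambda$ of $S_c$, by the definition of $S_c$. Applying Lemma \ref{l:gen} to each active cell, whether good or not, we obtain
\begin{equation}\label{consistent}
\sup_{y\in\cU}\cJ(y,f(y))\preceq\lambda^\vartheta .
\end{equation}

\emph{Step 3: good cells are active.} Let $c$ be good and $N=\dim Y_c$. By Lemma \ref{l:rank}, all columns of $\Xi_c$ are within distance $\preceq\delta$ of $Y_c$. So $\sigma_{N+1}(\Xi_c)\preceq\delta$, and \eqref{standing} gives $\sigma_{N+1}(\Xi_c)\le\lambda$. Hence $\dim S_c\le N\le\mu^2m/16$.

\smallskip
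\emph{Step 4: the learned relations are stable.} Define the seminorm
\[
\cJ^0(y,v)=\max_{c\text{ active}}\dist(F^0_c(y,v),S_c).
\]
It satisfies $\cJ^0(y,v)\preceq\nm v_\cV$, and for all $v,v'\in\cV$,
\begin{equation}\label{triangle}
|\cJ(y,v)-\cJ(y,v')|\le\cJ^0(y,v-v')\le\cJ(y,v)+\cJ(y,v').
\end{equation}
Let $c$ be good. Lemma \ref{l:law} gives $\nm{L_c\Xi_c}\preceq\delta$. Each $\zeta\in S_c$ equals $\Xi_c\gamma$ for some $\gamma$ with $\nm\gamma_2\le\nm\zeta/\lambda$. So the restriction of $L_c$ to $S_c$ has norm $\preceq\delta/\lambda=H^{n+2}$. Splitting $F_c^0(y,v)$ along $S_c$ and $S_c^\perp$, and using Step 3, we get
\[
\nm{L_cF^0_c(y,v)}\preceq\cJ^0(y,v)+H^{n+2}\nm v_\cV .
\]
Insert this in \eqref{coercive}. Since $\delta\le H^{n+2}$, we find $\nm v_\cV\preceq H^{-n-1}\cJ^0(y,v)+H\nm v_\cV$. By \eqref{standing} the last term can be absorbed, so
\begin{equation}\label{stable}
\nm v_\cV\preceq H^{-n-1}\cJ^0(y,v),\qquad y\in\cU,\ v\in\cV .
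\end{equation}

\emph{Step 5: the trial space is large enough.} Fix $y$. For a good cell $c=(z,b_z)$, Step 3 and \eqref{consistent} put $w_c(y)$ within distance $\preceq\lambda^\vartheta$ of the range of $\Xi_c$. The entry of $\phi$ with $l=0$ and $\nu=0$ equals $1$. Reading off this entry gives $v_z\in\operatorname{span}\{u_1,\dots,u_m\}$ with
\[
\nm{f(y)-v_z}_{H^1(Q_H(z))}\preceq\lambda^\vartheta .
\]
Then $v_*=\sum_z\chi_zv_z$ lies in $X$, and $\nm{f(y)-v_*}_\cV\preceq H^{-n-1}\lambda^\vartheta$.

\smallskip
\emph{Step 6: conclusion.} By \eqref{stable}, \eqref{triangle} and the minimality of $\tilde f(y)$,
\begin{align*}
\nm{f(y)-\tilde f(y)}_\cV&\preceq H^{-n-1}\big(\cJ(y,f(y))+\cJ(y,v_*)\big)\\
&\le H^{-n-1}\big(2\cJ(y,f(y))+\cJ^0(y,v_*-f(y))\big)\\
&\preceq H^{-2n-2}\lambda^\vartheta\le H^{-3n-4}\delta^\vartheta .
\end{align*}
Finally, $\delta^{\vartheta-\theta}\le H^{R(\vartheta-\theta)}\le H^{3n+5}$. So the error is $\preceq H\delta^\theta$, and by \eqref{standing} it is at most $\delta^\theta$. \qed

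\subsection{Proof of Theorem \ref{t:dnn}}\label{s:dnnproof}

Here $C$ may depend on $d,\rho,B$. We use the following result of \cite{OSZ}, also recalled in the appendix of \cite{ABDM}. For $p\ge2$ and $0<\varepsilon<1$, there is a ReLU network whose outputs approximate all $P_\nu$ with $|\nu|\le p$ to within $\varepsilon$ on $\cU$. Its depth is at most $C\log(p)(p+\log(1/\varepsilon))$, and its size is at most $C(p^2+p^d\log(p/\varepsilon))$.

By holomorphy, the Legendre expansion of $f$ truncated at total degree $p=\lceil C\log(1/\delta)\rceil$ has $L^2_\varrho$ error at most $\delta/2$. Its coefficients have norm at most $B^2$. Apply $\mathcal P_h$ to them, and emulate the $P_\nu$ with $\varepsilon=\delta/(2B^2(p+1)^d)$. After padding with zero weights and identity layers, this gives $\Phi_*\in\cN$ with $\nm{f-f_{\Phi_*}}\le\delta+E_3$. All norms here are those of $L^2_\varrho(\cU;\cV)$.

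Since $m\ge C_0\log^q(1/\delta)$ and $\eta\le\delta$, Theorem \ref{t:main} applies. On its event,
\[
\nm{f-f_{\hat\Phi}}\le\nm{f-\tilde f}+\nm{\tilde f-f_{\Phi_*}}+E_{\rm opt}\le2\delta^\theta+\delta+E_3+E_{\rm opt}.
\]
The result follows from $\delta\le\delta^\theta\le E_1+E_2$. \qed

\section{Proof of Theorem \ref{t:lower}}\label{a:lower}

In this appendix, constants may depend on $d,\rho,\Omega$. Let $u_0\in\cV$ solve $-\nabla\cdot\nabla u_0=1$.

\subsection{Two lemmas}

The first lemma is a standard averaging argument.

\begin{lemma}\label{l:info}
Let $M\ge2m$, and let $T$ be a linear map from $\R^M$ to a Hilbert space with $\nm{T\gamma}\ge\sigma\nm\gamma_2$. Consider any randomized algorithm that observes $m$ adaptively chosen linear functionals of $\gamma$. Then for some unit vector $\gamma$, its output is at distance at least $\sigma/2$ from $T\gamma$ with probability at least $1/4$.
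\end{lemma}

\begin{proof}
Draw $\gamma$ uniformly from the unit sphere, and fix the internal randomness of the algorithm. We may assume that the functionals are orthonormal, since this can only add information. By rotation invariance and induction, the answers are distributed as the first $m$ coordinates of $\gamma$. Given the answers, the unobserved component $\gamma^\perp$ is uniform on a sphere.

Thus $\nm{\gamma^\perp}_2^2\ge1/2$ with probability at least $1/2$. The two signs of $\gamma^\perp$ are equally likely and give the same output. For at least one of them the error is at least $\nm{T\gamma^\perp}$. Fubini's theorem completes the proof.
\end{proof}

For $p\in\N$, let $\Gamma_p=\{\nu/p:\nu\in\N_0^d,\ |\nu|\le p\}$ and $M_p=|\Gamma_p|=\binom{p+d}d$.

\begin{lemma}\label{l:ridge}
Let $h(t)=\sum_jh_jt^j$ be holomorphic near the disc $|t|\le16$ and bounded on it by $h_*$. Suppose that $|h_j|\ge\beta$ for $0\le j\le p$. Then $F(y)=\sum_{\xi\in\Gamma_p}\gamma_\xi h(\xi\cdot y)$ satisfies
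\[
\nm F_{L^2_\varrho(\cU)}\ge C^{-p}\beta^2h_*^{-1}\nm\gamma_2 .
\]
\end{lemma}

\begin{proof}
Put $\zeta_0=1-\sum_{j\ge1}\zeta_j$ and $\nu_0=p-|\nu|$. The polynomial $\prod_{j=0}^d\binom{p\zeta_j}{\nu_j}$ has degree $p$, equals $1$ at $\nu/p$, and vanishes on the rest of $\Gamma_p$. It is a product of $p$ affine factors, each with coefficient $\ell^1$-norm at most $(d+1)p$, divided by $\prod_j\nu_j!\ge p!/(d+1)^p$. So its coefficients have $\ell^1$-norm at most $C^p$, and
\[
\nm\gamma_\infty\le C^p\max_{|\nu|\le p}\Big|\sum_\xi\gamma_\xi\xi^\nu\Big|.
\]
The coefficient of $y^\nu$ in $F$ is $h_{|\nu|}\frac{|\nu|!}{\nu!}\sum_\xi\gamma_\xi\xi^\nu$. By Cauchy's estimate, the supremum of $|F|$ on the unit polydisc is therefore at least $C^{-p}\beta\nm\gamma_\infty$.

On the polydisc of radius $16$ we have $|F|\le F_*:=h_*\nm\gamma_1$. Since $P_\nu$ is orthogonal to polynomials of total degree below $|\nu|$, the Legendre coefficients of $F$ satisfy
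\[
|F_\nu|\le\min\{\nm F_{L^2_\varrho},\,2F_*16^{-|\nu|}\}\le(2F_*\nm F_{L^2_\varrho})^{1/2}\,4^{-|\nu|}.
\]
By Laplace's integral formula, $|P_\nu|\le3^{|\nu|}\prod_j\sqrt{2\nu_j+1}$ on the unit polydisc. So $|F|\le C(F_*\nm F_{L^2_\varrho})^{1/2}$ there. Compare the two bounds and use $M_p\le C^p$.
\end{proof}

\subsection{The constructions}

\emph{Step 1: part (a).} Take $A=I$, and let $\Psi$ select the first $q$ coordinates. Let $p$ be the least integer with $(p+1)^q\ge2m$. For a unit vector $\gamma$, put
\[
G(t)=C^{-p}\sum_{l\in\{0,\dots,p\}^q}\gamma_lP_l(t),
\]
with $C$ so large that $|G|\le1$ on $\cE_\rho^q$. Then $f(y)=G(y_1,\dots,y_q)u_0$, so a snapshot reveals one linear functional of $\gamma$. Apply Lemma \ref{l:info} with $\sigma=C^{-p}\nm{u_0}_\cV$.

In the remaining steps, only the first row of $\Psi$ is nonzero.

\smallskip
\emph{Step 2: a radial example.} Choose $x_*$ and $r_*$ such that the closed ball of radius $3r_*$ about $x_*$ lies in $\Omega$. Write $r=|x-x_*|$ and $e_r=(x-x_*)/r$. Choose disjoint intervals $I_p\subset[r_*,2r_*]$ of length $r_*/(2p^2)$, for $p\in\N$. Divide $I_p$ into $M_p$ equal pieces indexed by $\xi\in\Gamma_p$, and let $I_{p,\xi}$ be the middle third of the piece $\xi$. Its length $\tau_p$ is at least $cp^{-d-2}$.

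Define $\psi(r)=\tau_p\xi$ on $I_{p,\xi}$. Let $\psi$ fall linearly to zero at the ends of each piece, and vanish outside the $I_p$. Then $\psi$ is bounded by $1$ and $1$-Lipschitz in the $\ell^1$-norm. Use $\psi(r)$ as the first row of $\Psi$, so that (H1) holds. Take $A=(1+t_1/(32\rho))I$, which gives the scalar coefficient $a(r,y)=1+\psi(r)\cdot y/(32\rho)$.

For a Lipschitz function $\omega$ supported in $[r_*/2,3r_*]$, put $g=-\nabla\cdot(\omega(r)e_r)$. If the Lipschitz constant of $\omega$ is small enough, then $|g|\le1$ and the problem belongs to $\HF$. Its solution is
\begin{equation}\label{radial}
u(x,y)=-\int_r^\infty\frac{\omega(r')}{a(r',y)}\D r',\qquad\nabla u=\frac{\omega(r)}{a(r,y)}\,e_r .
\end{equation}
On $I_{p,\xi}$ we have $1/a=h(\xi\cdot y)$, where $h(t)=(1+\tau_pt/(32\rho))^{-1}$. Lemma \ref{l:ridge}, with $h_*=2$ and $\beta=(\tau_p/(32\rho))^p$, gives
\begin{equation}\label{ridgebound}
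\Big\|\sum_\xi\gamma_\xi h(\xi\cdot y)\Big\|_{L^2_\varrho(\cU)}\ge e^{-Cp\log(2p)}\nm\gamma_2 .
\end{equation}
From now on, $p$ is the least positive integer with $M_p\ge2m$. Thus $p\le Cm^{1/d}$.

\smallskip
\emph{Step 3: part (b).} Fix $\omega$ equal to a small constant $\omega_0>0$ on $[r_*,2r_*]$. This defines $f$ independently of $m$. Let $v_\xi\in\cV$ be the radial function of unit norm whose gradient is a positive multiple of $1_{I_{p,\xi}}(r)e_r$. These functions are orthonormal. By \eqref{radial},
\[
\langle f(y),v_\xi\rangle_\cV=\kappa_\xi h(\xi\cdot y),\qquad\kappa_\xi\ge c\sqrt{\tau_p}.
\]
Since $M_p>\dim Y$, some unit vector $v=\sum_\xi\gamma_\xi v_\xi$ is orthogonal to $Y$. Then $\dist(f(y),Y)\ge|\langle f(y),v\rangle_\cV|$, and \eqref{ridgebound} proves (b).

\smallskip
\emph{Step 4: part (c).} Now take $\omega=\sum_\xi\gamma_\xi\omega_\xi$, where $\nm\gamma_2=1$ and $\omega_\xi$ is the tent function on $I_{p,\xi}$ with a small fixed slope. Let $\mathrm{vol}(r)$ be the volume of a ball of radius $r$. By \eqref{radial} and Fubini's theorem,
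\[
\int_\Omega u(x,y)\D x=-\int_0^\infty\frac{\mathrm{vol}(r)\,\omega(r)}{a(r,y)}\D r=-\sum_\xi\gamma_\xi\kappa'_\xi h(\xi\cdot y),\qquad\kappa'_\xi\ge c\tau_p^2 .
\]
Each sample is one linear functional of $\gamma$. Lemma \ref{l:info} and \eqref{ridgebound} prove (c).

\smallskip
\emph{Step 5: an oscillating example.} Take $A=I$ and let $\ell,\tau\in(0,1]$. Divide each period of length $\ell$ in the variable $x_1$ into $M_p$ equal pieces, indexed by $\xi\in\Gamma_p$. For a unit vector $\gamma$, put
\[
\psi(x)=\tau\xi,\qquad G(x,t)=\kappa\gamma_\xi(1+t_1/\tau)^p,\qquad\kappa:=(1+\rho/\tau)^{-p},
\]
on the middle third of each piece $\xi$. On the outer thirds, let $G=0$ and let $\psi$ fall linearly to zero. Use $\psi$ as the first row of $\Psi$. Then $|G|\le1$, and the H\"older bound holds if $\tau=\ell/(3M_p)$.

The source $g(\cdot,y)$ is $\ell$-periodic in $x_1$, is bounded by $2^p\kappa$, and has mean
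\[
\bar g(y)=\frac\kappa{3M_p}\sum_\xi\gamma_\xi(1+\xi\cdot y)^p .
\]
So $g-\bar g$ is the $x_1$-derivative of a function bounded by $\eta_0:=2^{p+1}\kappa\ell$. It follows that
\[
\nm{f(y)-\bar g(y)u_0}_\cV\le\eta_0,\qquad y\in\cU .
\]
At any noise level $\eta\ge\eta_0$, the data may therefore be $\bar g(y_i)u_0$. Each such datum reveals one linear functional of $\gamma$.

Apply Lemma \ref{l:ridge} with $h(t)=(1+t)^p$, $\beta=1$ and $h_*=17^p$. It shows that $T\gamma=\bar g\,u_0$ satisfies the hypothesis of Lemma \ref{l:info} with $\sigma=\kappa C_3^{-p}$, where $C_3\ge1$ does not depend on $\ell$ or $\tau$. Hence every method errs by $\sigma/2-\eta_0$.

\smallskip
\emph{Step 6: parts (d) and (e).} For (d), take
\[
\ell=\frac{(2C_3)^{-p}}{8D},\qquad\tau=\frac\ell{3M_p},\qquad\eta=\eta_0=\frac\sigma{4D}.
\]
Then every method errs by $\sigma/4=D\eta$. Moreover $\log(1/\eta)\le Cp(p+\log D)$ and $\eta\le\kappa\le\tau\le1/m$.

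For (e), take $\tau=1$, and take $\ell$ so small that $\eta_0\le\min\{\eta,\sigma/4\}$. The field $\psi$ is continuous, and every method errs by $\sigma/4\ge e^{-Cp}$. \qed

\end{document}
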